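# ON NECESSARY AND SUFFICIENT CONDITIONS FOR STRONG CONSISTENCY OF A KERNEL ESTIMATOR OF THE SQUARED $L_2$-NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Różański's recursive estimator of the squared $L_2$-norm of a Poisson intensity is studied for an arbitrary compactly supported probability kernel and arbitrary bandwidths $b_n\to0$. An explicit condition on the kernel and the bandwidths is shown to give strong consistency for every integrable intensity, even when the norm is infinite. The same condition is necessary for strong consistency at any single intensity of finite positive norm. In dimension $p$, for a bounded kernel, nonincreasing $b_n$ and nondecreasing $n^2b_n^p$, it reduces to $n^2b_n^p/\log\log n\to\infty$. An exact criterion is also found for a square integrable signal in white noise, when the kernel is square integrable.

2020 *Mathematics Subject Classification*: 62G20, 62M09, 60F15, 60G55.

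*Key words and phrases*: Poisson random field, Wiener random field, recursive kernel estimator, $U$-statistic, universal strong consistency.

**Introduction.** Building on an idea of Schuster (1974), Różański (1995) estimated $\int\lambda^2$ from independent copies of a Poisson field with intensity $\lambda$ on the $p$-dimensional cube. His Theorem 1.1 asserts asymptotic unbiasedness and strong consistency when $\lambda$ is continuous and $b_n=n^{-\beta}$ with $\beta p<1$.

Much of the literature on this functional concerns rates under smoothness assumptions; see Hall and Marron (1987), Bickel and Ritov (1988) and Giné and Nickl (2008). The closest results without smoothness concern the number of pairs of sample points within distance $b_n$ of each other. Jammalamadaka and Janson (1986) studied its limit distributions. Strong laws for this count, and for other subgraph counts, were proved by Penrose (2003, Chapter 3) and, for bounded Poisson intensities, by Bachmann and Reitzner (2018, Theorem 4.3). For pairs, these laws require $n^2b_n^p$ to grow at least like a power of $n$. Exact criteria for the strong law are known for independent summands (Prokhorov (1959), Nagaev (1972)) and for $U$-statistics with a fixed kernel (Latała and Zinn (2000)). Różański's estimator belongs to neither class.

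This paper determines exactly when that estimator is weakly, and when it is strongly, consistent. The kernel may be any probability density on $[-1,1]^p$, the bandwidths any positive sequence tending to zero, and the intensity any nonnegative integrable function. The criteria turn out to be the same for all intensities of finite positive $L_2$-norm. In particular, continuity can be dropped from Różański's theorem, and $\beta p<1$ can be replaced by the sharp condition $\beta p<2$. The method also gives a strong law for close pairs in a growing i.i.d. sample with an arbitrary density. There, under monotonicity assumptions on the bandwidths, $n^2b_n^p/\log\log n\to\infty$ replaces polynomial growth. Section 2 treats the white noise model. Rates of convergence are not considered.

## 1. Consistency criteria for a Poisson random field

Put $I=[0,1]^p$ and $Q=[-1,1]^p$, and let $|\cdot|$ denote the Lebesgue measure of a set. Let $\lambda\ge0$ be integrable on $I$ and zero elsewhere, and put
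$$\theta=\int\lambda^2(u)\,du\in[0,\infty].$$
We observe independent Poisson random measures $N_1,N_2,\ldots$ with intensity $\lambda$.

Throughout, $K:\mathbb R^p\to[0,\infty)$ is a Borel probability density vanishing outside $Q$, and $0<b_k\to0$. Write
$$K_k(v)=b_k^{-p}K(v/b_k),\qquad a_k=k^2b_k^p.$$
The estimator of Różański (1995) is
$$\delta_n=\frac1{n-1}\sum_{j=2}^nY_j,\qquad Y_j=\frac1{j-1}\sum_{k=1}^{j-1}\int_I\int_IK_k(z-u)\,N_k(du)\,N_j(dz).\tag{1}$$

DEFINITION 1.1. The estimator is *universally strongly consistent* if $\delta_n\to\theta$ almost surely for every integrable $\lambda\ge0$, including those with $\theta=\infty$. The bandwidths are *regular* if $(b_k)$ is nonincreasing and $(a_k)$ is nondecreasing.

Regularity is assumed only where stated. For $x>0$ let
$$H_n(x)=xn\sum_{k=1}^n|\{K_k>n^2x\}|=xn\sum_{k=1}^nb_k^p\,|\{K>xn^2b_k^p\}|.$$
Markov's inequality gives $H_n\le1$. Consider the conditions
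$$\frac1n\#\{k\le n:a_k\le M\}\to0\quad\text{for every }M<\infty,\tag{A}$$
$$\sum_{m=1}^\infty\ \sup_{0<x\le\varepsilon}\Big(\frac{H_{2^m}(x)}2\Big)^{\varepsilon/x}<\infty\quad\text{for every }\varepsilon>0.\tag{B}$$
Informally, (B) excludes errors of size $\varepsilon$ caused by about $\varepsilon/x$ surplus pairs of points, each contributing about $x$.

THEOREM 1.1. *For every kernel and bandwidth sequence as above, the following statements hold.*

(i) *$E\delta_n\to\theta$ for every integrable $\lambda\ge0$.*

(ii) *Under* (A), *$\delta_n\to\theta$ in probability for every integrable $\lambda\ge0$. Conversely, this convergence for one $\lambda$ with $0<\theta<\infty$ implies* (A).

(iii) *Under* (A) *and* (B), *$\delta_n$ is universally strongly consistent.*

(iv) *If* (B) *fails and $\theta>0$, then almost surely $(\delta_n)$ has no finite limit.*

*Hence* (A) *and* (B) *together are equivalent to universal strong consistency, and also to strong consistency at any one $\lambda$ with $0<\theta<\infty$.*

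The proof uses three standard facts about a Poisson process $\Pi$, viewed as a random set, with finite diffuse intensity measure $\mu$ (Last and Penrose (2017), Chapters 4, 18 and 20).

* *Mecke's formula.* For measurable $F\ge0$, summing over ordered $r$-tuples of distinct points of $\Pi$,
$$E\sum F(\xi_1,\ldots,\xi_r,\Pi)=\int EF(\xi_1,\ldots,\xi_r,\Pi\cup\{\xi_1,\ldots,\xi_r\})\,d\mu^r.$$
* *The Poincaré inequality.* For square integrable $F$,
$$\operatorname{Var}F(\Pi)\le E\int\big(F(\Pi\cup\{\xi\})-F(\Pi)\big)^2\mu(d\xi).$$
* *The Harris inequality.* Two bounded decreasing functions of $\Pi$ have nonnegative covariance.

For a symmetric measurable $\varphi\ge0$ put
$$S(\varphi)=\sum_{\{\xi,\xi'\}\subset\Pi}\varphi(\xi,\xi'),\qquad d_\varphi(\xi)=\int\varphi(\xi,\xi')\,\mu(d\xi'),$$
the sum being over unordered pairs of distinct points. Mecke's formula gives $ES(\varphi)=\frac12\int\varphi\,d\mu^2$ and, for bounded $\varphi$,
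$$\operatorname{Var}S(\varphi)=ES(\varphi^2)+\int d_\varphi^2\,d\mu.\tag{2}$$

The next lemma rests on known ideas. Part (a) is an inequality of the type of Janson (1990); for Poisson versions see Bachmann and Peccati (2016). Part (b) uses disjointness as in Erdős and Tetali (1990).

LEMMA 1.1. *Let $\varphi$ be bounded, $S=S(\varphi)$ and $y,\nu,c>0$.*

(a) $P(S\le ES-y)\le\exp(-y^2/(2\operatorname{Var}S))$.

(b) *If $\varphi$ takes no value in $(0,c)$, then*
$$P(S\ge ES+y)\le c^{-2}\int d_\varphi^2\,d\mu+\exp\big(-\nu y+ES(e^{\nu\varphi}-1-\nu\varphi)\big).$$

Proof. (a) Let $\psi(\nu)=Ee^{-\nu S}$. Adding points $\xi,\xi'$ to $\Pi$ increases $S$ by a quantity $\Delta(\xi,\xi')$ which is increasing in $\Pi$ and has mean $\varphi(\xi,\xi')+d_\varphi(\xi)+d_\varphi(\xi')$. By Mecke's formula, the Harris inequality, $e^{-x}\ge1-x$ and (2),
$$-\psi'(\nu)=\frac12\int\varphi\,E[e^{-\nu S}e^{-\nu\Delta}]\,d\mu^2\ge\psi(\nu)(ES-\nu\operatorname{Var}S).$$
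Thus $\log\psi(\nu)\le-\nu ES+\frac12\nu^2\operatorname{Var}S$, and Chernoff's bound gives (a).

(b) Call a pair of points an edge if $\varphi$ is positive on it. Let $\Omega_0$ be the event that the edges are pairwise disjoint. Mecke's formula for triples gives $P(\Omega_0^c)\le c^{-2}\int d_\varphi^2\,d\mu$.

Put $g=e^{\nu\varphi}-1$. On $\Omega_0$, the product $e^{\nu S}=\prod_{\text{edges}}(1+g)$ expands into the sum of $\prod g$ over all families of disjoint edges. By Mecke's formula, the sum over families of $r$ disjoint edges has mean $(ES(g))^r/r!$. Therefore $E[e^{\nu S};\Omega_0]\le\exp ES(g)$, and Markov's inequality gives (b). ∎

The main step is a strong law for arrays. It requires neither a bounded intensity nor square integrable weights.

PROPOSITION 1.1. *Let $0\le\lambda\in L_1(\mathbb R^p)\cap L_2(\mathbb R^p)$, and let $\Pi$ be a Poisson process on $(0,\infty)\times\mathbb R^p$ with intensity $\mu=dt\,\lambda(z)\,dz$. For $m\ge1$ and $n=2^m$, let $w_m(s,t,v)\ge0$ be measurable, vanish unless $0<s<t\le n$, and satisfy $\int w_m(s,t,v)\,dv\le n^{-2}$. Put*
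$$S_m=\sum_{(s,u),(t,z)\in\Pi}w_m(s,t,z-u),\qquad G_m(x)=x\,|\{w_m>x\}|.$$
*If*
$$\int w_m1\{w_m>\varepsilon\}\,ds\,dt\,dv\to0\quad\text{for every }\varepsilon>0,\tag{3}$$
*then $S_m-ES_m\to0$ in probability. The convergence is almost sure if, in addition,*
$$\sum_mq_m(\varepsilon)<\infty\quad\text{for every }\varepsilon>0,\qquad\text{where }q_m(\varepsilon)=\sup_{0<x\le\varepsilon}(G_m(x)/2)^{\varepsilon/x}.\tag{4}$$

Proof. We may assume $\theta=\int\lambda^2>0$. We often omit the index $m$. Write $S_m=S(\varphi)$, where $\varphi$ is the symmetric function equal to $w(s,t,z-u)$ at the pair $(s,u),(t,z)$ with $s<t$. For such a pair put $\Lambda=\max(\lambda(u),\lambda(z))$. Note that $\int w\le1/2$, so $G\le1/2$.

*Step 1. Three bounds.* By the Cauchy–Schwarz inequality, $\int\lambda(u)\lambda(u+v)\,du\le\theta$. Moreover, for a Borel set $B\subset\mathbb R$,
$$\lambda(u)\lambda(z)1\{\Lambda\in B\}\le\lambda^2(u)1\{\lambda(u)\in B\}+\lambda^2(z)1\{\lambda(z)\in B\}.$$
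Hence, for measurable $g\ge0$ with $g(0)=0$,
$$ES(g(\varphi))\le\theta\int g(w),\qquad ES\big(g(\varphi)1\{\Lambda\in B\}\big)\le2\int\lambda^21\{\lambda\in B\}\cdot\int g(w).\tag{5}$$

Next, let $\chi$ be symmetric with $0\le\chi\le\varphi1\{\Lambda\le c\}$, and put $\lambda_c=\lambda1\{\lambda\le c\}$. Then $d_\chi(s,u)\le\int J_s(z-u)\lambda_c(z)\,dz$, where
$$J_s(v)=\int_s^nw(s,t,v)\,dt+\int_0^sw(t,s,-v)\,dt,\qquad\|J_s\|_1\le1/n.$$
The Hölder and Young inequalities give $\int d_\chi^2(s,u)\lambda_c(u)\,du\le n^{-2}\|\lambda_c\|_3^3$. Since $d_\chi(s,u)=0$ when $\lambda(u)>c$, integration over $s\le n$ yields
$$\int d_\chi^2\,d\mu\le\frac1n\int\lambda^31\{\lambda\le c\}.\tag{6}$$

*Step 2. Truncation.* Fix $y>0$ and
$$0<\varepsilon\le\min\{y/4,\ y^2/(16\theta)\}.\tag{7}$$
Let $\varphi^*=\varphi1\{\varphi\le\varepsilon,\ \Lambda\le n\}$ and
$$c_m=n\int\lambda1\{\lambda>n\}+\frac1n\int\lambda^31\{\lambda\le n\}.$$
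Summing geometric series under the integrals gives $\sum_mc_m\le4\theta$. Counting the discarded points and pairs, and using (5) and (3), we get
$$P(S(\varphi)\ne S(\varphi^*))\le c_m+\theta G_m(\varepsilon)/\varepsilon,\tag{8}$$
$$0\le ES(\varphi)-ES(\varphi^*)\le\theta\int w1\{w>\varepsilon\}+\int\lambda^21\{\lambda>n\}\to0.\tag{9}$$
Also $G_m(\varepsilon)\to0$ by (3), while (2), (5) and (6) give $\operatorname{Var}S(\varphi^*)\le\varepsilon\theta+c_m$. Thus
$$\limsup_mP(|S_m-ES_m|>2y)\le\varepsilon\theta/y^2.$$
Letting $\varepsilon\to0$ proves convergence in probability.

Now assume (4), and keep $y$ and $\varepsilon$ fixed. Since $G_m(\varepsilon)\le2q_m(\varepsilon)$, the probabilities (8) are summable. As $y$ is arbitrary, by (9) it suffices to prove
$$\limsup_m|S(\varphi^*)-ES(\varphi^*)|\le y\quad\text{a.s.}\tag{10}$$

*Step 3. A second truncation level.* Put
$$\pi_m=\sup_{i\ge1}\max\{q_i(\varepsilon),2^{-i}\}\,e^{-|m-i|/10},\qquad\tau_m=\log(1/\pi_m).$$
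Then $\sum\pi_m<\infty$, $\tau_m\ge\log2$ and $|\tau_{m+1}-\tau_m|\le1/10$. From $q_m(\varepsilon)\le\pi_m$ we obtain
$$G_m(x)\le2e^{-\tau_mx/\varepsilon}\quad(0<x\le\varepsilon),\qquad\int w^21\{w\le\varepsilon\}\le2\int_0^\varepsilon G_m(x)\,dx\le\frac{4\varepsilon}{\tau_m}.\tag{11}$$

We claim that
$$\sum_m\frac1{\tau_m}1\{2^m\pi_m^3<\ell\le2^m\}\le50\quad\text{for every }\ell>0.\tag{12}$$
Let $m_0$ be the first index contributing to the sum, if there is one. Every contributing $m$ satisfies $2^m\pi_m^3<2^{m_0}$, so
$$(m-m_0)\log2<3\tau_m\le3\tau_{m_0}+0.3(m-m_0).$$
Hence $m-m_0<8\tau_{m_0}$, and therefore $\tau_m\ge\tau_{m_0}/5$. The sum is thus at most $5(8\tau_{m_0}+1)/\tau_{m_0}\le50$.

Split $\varphi^*=\varphi'+\varphi''$, where
$$\varphi''=\varphi1\{\pi_m<\varphi\le\varepsilon,\ \Lambda\le n\pi_m^3\}.$$
Then $(\varphi')^2\le\pi_m\varphi+\varphi^21\{\varphi\le\varepsilon\}1\{n\pi_m^3<\Lambda\le n\}$. By (2), (5), (6) and (11),
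$$\operatorname{Var}S(\varphi')\le c_m+\theta\pi_m+\frac{8\varepsilon}{\tau_m}\int\lambda^21\{n\pi_m^3<\lambda\le n\}.$$
These variances are summable by (12). Consequently $S(\varphi')-ES(\varphi')\to0$ almost surely.

*Step 4. The remaining pairs.* By (6), $\int d_{\varphi''}^2\,d\mu\le\theta\pi_m^3$. So for large $m$,
$$\operatorname{Var}S(\varphi'')\le\theta\pi_m^3+4\theta\varepsilon/\tau_m\le5\theta\varepsilon/\tau_m.$$
Lemma 1.1(a) and (7) then give $P(S(\varphi'')\le ES(\varphi'')-y)\le\pi_m$.

For the upper tail take $\nu=2\tau_m/y$, which is at most $\tau_m/(2\varepsilon)$ by (7). The function $g(x)=e^{\nu x}-1-\nu x$ satisfies $0\le g'(x)\le\nu^2xe^{\nu x}$ for $x\ge0$. By (5), (11) and (7),
$$ES(g(\varphi''))\le\theta\nu^2\int_0^\varepsilon e^{\nu x}G_m(x)\,dx\le\frac{4\theta\nu^2\varepsilon}{\tau_m}\le\tau_m.$$
Lemma 1.1(b) with $c=\pi_m$ yields
$$P(S(\varphi'')\ge ES(\varphi'')+y)\le\theta\pi_m+e^{-2\tau_m+\tau_m}=(\theta+1)\pi_m.$$
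The Borel–Cantelli lemma and Step 3 now give (10). ∎

Proof of Theorem 1.1. We may take $N_k=\Pi((k-1,k]\times\cdot)$, where $\Pi$ is a Poisson process with intensity $\mu=dt\,\lambda(z)\,dz$.

Deleting all points in $\{\lambda>c\}$ cannot increase $\delta_n$, and it leaves Poisson fields with intensity $\lambda1\{\lambda\le c\}$. Letting $c\to\infty$, we see that it suffices to prove (i), (iii) and the first half of (ii) for $\theta<\infty$.

*Proof of* (i). As in Giné and Nickl (2008), we express the mean through the function
$$R(v)=\int\lambda(u)\lambda(u+v)\,du.$$
It is continuous, and $0\le R\le R(0)=\theta$. The double integral in (1) has mean $\int K(v)R(b_kv)\,dv$, which tends to $\theta$. Averaging twice gives $EY_j\to\theta$ and $E\delta_n\to\theta$.

*Sufficiency in* (ii) *and* (iii). For $n=2^m$ and $\alpha\in[1/2,1]$ let
$$S_m(\alpha)=\frac1{2n}\sum_{n/2<j\le\alpha n}Y_j.$$
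This is the statistic of Proposition 1.1 with
$$w_m(s,t,v)=\frac{K_k(v)}{2n(j-1)}\quad\text{if }k=\lceil s\rceil<j=\lceil t\rceil\text{ and }n/2<j\le\alpha n,$$
and $w_m=0$ otherwise. As $w_m\le n^{-2}K_k$, we have $G_m\le H_n$ and
$$\int w_m1\{w_m>\varepsilon\}\le\frac1n\sum_{k\le n}\int K1\{K>\varepsilon a_k\}.$$
Thus (A) implies (3), and (B) implies (4).

Under (A) it follows that $2S_m(\alpha)\to(\alpha-\frac12)\theta$ in probability. The convergence also holds in mean, since the variables are nonnegative and their means converge to the same limit. Under (A) and (B) it is almost sure. Since $S_m(\alpha)$ is nondecreasing in $\alpha$, approximation on finite grids gives
$$D_m:=\sup_{1/2\le\alpha\le1}|2S_m(\alpha)-(\alpha-\tfrac12)\theta|\to0$$
in mean and almost surely, respectively. For $2^{m-1}<\ell\le2^m$,
$$|\delta_\ell-\theta|\le2\sum_{i=1}^m2^{i-m}D_i,$$
and both assertions follow.

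*Necessity in* (ii). Suppose that $0<\theta<\infty$ and $\delta_n\to\theta$ in probability. By (i) and nonnegativity, the convergence holds in mean. Write $\delta_{2n}=S(\varphi)$ and fix $x>0$. Adding a pair of points with $\varphi>x$ increases $\delta_{2n}$ by more than $x$. So Mecke's formula gives
$$E[\delta_{2n};\,\delta_{2n}>\theta+x/2]\ge P(\delta_{2n}>\theta-x/2)\,ES(\varphi1\{\varphi>x\}).$$
Hence $ES(\varphi1\{\varphi>x\})\to0$. Points $u\in N_k$ and $z\in N_j$ with $k\le n<j\le2n$ have $\varphi\ge K_k(z-u)/(4n^2)$. Therefore
$$\frac1n\sum_{k\le n}\int K(v)1\{K(v)>4xn^2b_k^p\}R(b_kv)\,dv\to0.\tag{13}$$

If (A) fails, there are $M,\gamma>0$ such that, for infinitely many $n$, at least $2\gamma n$ indices $k\le n$ have $a_k\le M$. At least $\gamma n$ of them exceed $\gamma n$. These satisfy $n^2b_k^p\le M/\gamma^2$ and, when $n$ is large, $R(b_kv)\ge\theta/2$ on $Q$. Choose $x$ so small that $\int K1\{K>4xM/\gamma^2\}\ge1/2$. Then the expression in (13) is at least $\gamma\theta/4$ infinitely often, a contradiction.

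*Proof of* (iv). Let (B) fail for some $\varepsilon$. With $n=2^m$, choose $x_m\in(0,\varepsilon]$ such that
$$\sum_m(h_m/2)^{\rho_m}=\infty,\qquad\text{where }h_m=H_n(x_m),\quad\rho_m=\varepsilon/x_m\ge1.$$
The indices with $h_m<n^{-1/2}$ or $\rho_m>m$ contribute a finite amount. So the series still diverges over the set $\mathcal M$ of remaining indices. Below, $m\in\mathcal M$ is large and is often omitted.

For $k\le n$ let $E_k=\{K_k>n^2x\}\subset b_kQ$. Then
$$n\sum_{k\le n}|E_k|=h/x,\qquad n|E_k|\le1/(nx).$$
Put $\bar\lambda=\min(\lambda,1)$, $\bar\theta=\int\bar\lambda^2>0$, and
$$U=\bigcup_{k\le n}\bigcup_{u\in N_k}(u+E_k),\qquad\Phi=n\int_U\bar\lambda(z)\,dz.$$

We first bound $\Phi$ from below. The function $\omega(z)=\sum_{k\le n}\int_{E_k}\bar\lambda(z-v)\,dv$ is at most $1/(nx)\le m/(\varepsilon n)\le1$. Hence
$$P(z\in U)\ge1-e^{-\omega(z)}\ge\omega(z)/2.$$
There is $k_0$ such that $\int\bar\lambda(z)\bar\lambda(z-v)\,dz\ge\bar\theta/2$ for all $k>k_0$ and $v\in b_kQ$. Since $h\ge n^{-1/2}$, we get
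$$E\Phi\ge\frac{\bar\theta}4\cdot\frac{h-k_0/n}x\ge\frac{2ch}x,\qquad c=\frac{\bar\theta}{16}.$$
A point added to $N_k$ changes $\Phi$ by at most $n|E_k|$. By the Poincaré inequality,
$$\operatorname{Var}\Phi\le\|\lambda\|_1\sum_{k\le n}(n|E_k|)^2\le\frac{\|\lambda\|_1h}{nx^2}.$$
Chebyshev's inequality gives $P(\Phi<ch/x)=O(1/(nh))=O(n^{-1/2})$. Thus, almost surely, the set $B=(n,2n]\times U$ satisfies
$$\mu(B)\ge\Phi\ge ch/x\quad\text{for all large }m\in\mathcal M.\tag{14}$$

Let $\kappa=c/(4c+\varepsilon)$, and fix an integer $L\ge2$ with $\kappa^{1/L}\ge1/2$. Put $r=\lceil\rho/L\rceil$, so that $r\le\rho$, and put $\eta=\varepsilon/(5L)$. Define
$$Z=\frac1n\sum_{n<j\le2n}Y_j,\qquad\Gamma_m=\{|Z-\delta_n|>\eta\},\qquad\mathcal F_n=\sigma(N_1,\ldots,N_n).$$
We claim that
$$P(\Gamma_m\mid\mathcal F_n)\ge\frac14\Big(\frac{\mu(B)}{4\mu(B)+r}\Big)^r.\tag{15}$$
This is clear if the left side exceeds $1/2$. Otherwise, by Markov's inequality, the event $\Gamma_m^c\cap\{\Pi(B)\le4\mu(B)\}$ has conditional probability at least $1/4$. Each point added in $B$ increases $Z$ by at least $x/2$, and $rx/2\ge\varepsilon/(2L)>2\eta$. So adding $r$ points of $B$ carries this event into
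$$\Gamma'=\Gamma_m\cap\{\Pi(B)\le4\mu(B)+r\}.$$
Given $\mathcal F_n$, apply Mecke's formula to the restriction of $\Pi$ to $(n,2n]\times I$. It gives
$$\tfrac14\mu(B)^r\le E[\Pi(B)^r1_{\Gamma'}\mid\mathcal F_n]\le(4\mu(B)+r)^rP(\Gamma_m\mid\mathcal F_n),$$
which proves (15).

Combine (14) and (15), and use $rx\le\varepsilon$ and $h\le1$. Almost surely, for large $m\in\mathcal M$,
$$P(\Gamma_m\mid\mathcal F_n)\ge\tfrac14(\kappa h)^r\ge\tfrac14\kappa^{1+\rho/L}h^\rho\ge\tfrac\kappa4(h/2)^\rho.$$
These conditional probabilities therefore have an infinite sum. Since $\Gamma_m\in\mathcal F_{2n}$, Lévy's conditional Borel–Cantelli lemma shows that almost surely infinitely many $\Gamma_m$ occur. Finally,
$$Z-\delta_n=\frac{2n-1}n(\delta_{2n}-\delta_n),$$
so $|\delta_{2n}-\delta_n|>\eta/2$ infinitely often. ∎

The criterion takes a simple form in the following cases.

COROLLARY 1.1. (a) *Let $b_k=k^{-\beta}$ with $\beta>0$. For every kernel $K$, the estimator is universally strongly consistent if and only if $\beta p<2$.*

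(b) *If $K$ is bounded, then*
$$n^2b_n^p/\log\log n\to\infty\tag{16}$$
*implies universal strong consistency. For regular bandwidths, (16) is necessary, whatever the kernel.*

(c) *Let the bandwidths be regular, with $b_n^p\asymp n^{-2}(\log n)^\alpha$ for some $\alpha>0$. Then the estimator is universally strongly consistent if and only if $\int K^{1+1/\alpha}<\infty$.*

Proof. Suppose that $K$ is bounded and (16) holds. Then (A) is clear. Put $a_n^*=\min_{k\le n}n^2b_k^p$. Since
$$a_n^*\ge\min\Big(n\inf_ka_k,\ \inf_{k>\sqrt n}a_k\Big),$$
we have $a^*_{2^m}/\log m\to\infty$. As $H_n(x)=0$ for $x\ge\|K\|_\infty/a_n^*$, the $m$th term in (B) is at most $2^{-\varepsilon a^*_{2^m}/\|K\|_\infty}$. So (B) holds.

In all remaining cases the bandwidths are regular, except when $\beta p\ge2$ in (a), where (A) fails. Regularity gives $a_n\le n^2b_k^p\le(n/k)^2a_n$ for $k\le n$. It follows that
$$\tfrac12xa_n|\{K>4xa_n\}|\le H_n(x)\le2(xa_n)^{1/4}\int K^{3/4}1\{K>xa_n\}.\tag{17}$$
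For the lower bound, keep only the terms with $k\ge n/2$. For the upper bound, use $y1\{y<K\}\le y^{1/4}K^{3/4}1\{y<K\}$ with $y=xn^2b_k^p$, together with $n^{-1}\sum_{k\le n}(n/k)^{1/2}\le2$.

For necessity in (b), note that (A) and monotonicity give $a_n\to\infty$. Choose $c>0$ with $|\{K>4c\}|>0$. By (17), $H_n(c/a_n)$ is bounded away from zero. Thus (B) implies $\sum_m\exp(-\varepsilon a_{2^m})<\infty$ for every $\varepsilon>0$. The terms are nonincreasing, so $m\exp(-\varepsilon a_{2^m})\to0$. Hence $a_{2^m}/\log m\to\infty$, and (16) follows by monotonicity.

Next, $H_n(x)/x$ is nonincreasing in $x$. If $r\ge2$ is an integer and $r-1\le\varepsilon/x<r$, this gives $H_n(x)\le2H_n(\varepsilon/r)$. Therefore
$$\sup_{0<x\le\varepsilon}(H_n(x)/2)^{\varepsilon/x}\le\sum_{r\ge2}2^{2-r}H_n(\varepsilon/r).\tag{18}$$

In (a) with $\beta p<2$, the sequence $a_{2^m}$ grows geometrically. Summing (17) gives $\sum_mH_{2^m}(x)\le C\int K$, with $C$ independent of $x$.

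In (c), at most $C(K(v)/x)^{1/\alpha}$ indices $m$ satisfy $xa_{2^m}<K(v)$. So (17) gives
$$\sum_mH_{2^m}(x)\le2Cx^{-1/\alpha}\int K^{1+1/\alpha}.$$
In both cases (A) holds, and (18) yields (B) under the stated assumption.

Conversely, (B) implies $\sum_mH_{2^m}(1)<\infty$. In case (c), (17) then gives $\sum_mm^\alpha|\{K>Cm^\alpha\}|<\infty$ for some $C$. As $K$ has bounded support, this is equivalent to $\int K^{1+1/\alpha}<\infty$. ∎

Proposition 1.1 also applies to the nonrecursive estimator of Hall and Marron (1987).

COROLLARY 1.2. *Let $X_1,X_2,\ldots$ be i.i.d. with an arbitrary density $g$ on $\mathbb R^p$. Let $K$ be bounded, with $K(tv)$ nonincreasing in $t>0$ for each $v$. If the bandwidths are regular and satisfy (16), then almost surely*
$$\frac2{n(n-1)}\sum_{i<j\le n}K_n(X_j-X_i)\to\int g^2\in(0,\infty].$$

Proof. Let $t_1<t_2<\cdots$ be the arrival times of an independent Poisson process of rate one. Then $\{(t_i,X_i)\}$ is a Poisson process with intensity $dt\,g(z)\,dz$. Suppose first that $\theta=\int g^2<\infty$, and put
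$$V(t,b)=\sum_{t_i<t_j\le t}K((X_j-X_i)/b).$$
For $\alpha\in(0,1)$, $c>0$ and $n=2^m$, consider the weights
$$w_m=n^{-2}(cb_n)^{-p}K(v/(cb_n))\,1\{0<s<t\le\alpha n\}.$$
By (16), $\|w_m\|_\infty=o(1/\log m)$, so (3) and (4) hold. Hence $V(\alpha n,cb_n)/a_n\to c^p\alpha^2\theta/2$ almost surely. Since $V$ is nondecreasing in both arguments, almost surely the convergence is locally uniform in $(\alpha,c)$.

Given $\ell$, choose $n=2^m$ with $n/4<\ell\le n/2$. We have $t_\ell/\ell\to1$ almost surely, and $1\le(b_\ell/b_n)^p\le16$. Taking $\alpha=t_\ell/n$ and $c=b_\ell/b_n$ gives $V(t_\ell,b_\ell)/(\ell^2b_\ell^p)\to\theta/2$, as required. If $\int g^2=\infty$, apply the same argument with $V$ counting only points in $\{g\le M\}$, and let $M\to\infty$. ∎

Remark 1.1. When $K$ is uniform on the unit ball, Corollary 1.2 is a strong law for the number of edges of a random geometric graph. It uses the fact that the samples are nested. The theorem of Bachmann and Reitzner (2018), which assumes polynomial growth of $n^2b_n^p$, does not need nested samples.

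Remark 1.2. The variance bound in Różański (1995) requires $K\in L_2$, and the formula for $\delta_n-E\delta_n$ given there omits the two linear terms. Corollary 1.1(a) and Theorem 1.1(i) contain his Theorem 1.1 and do not rely on that argument.

## 2. A consistency criterion for a signal in white noise

DEFINITION 2.1. A *white noise* on $I$ is a centred Gaussian family $\{\int g\,dW:g\in L_2(I)\}$ whose covariance is the inner product $\langle\cdot,\cdot\rangle$ of $L_2(I)$.

Let $f\in L_2(I)$, and suppose that we observe
$$X_k(du)=f(u)\,du+W_k(du),\qquad k=1,2,\ldots,$$
with independent white noises $W_k$. Keep the assumptions on $K$ and $(b_k)$, and assume also that $K\in L_2$. The counterpart of (1) is
$$\delta_n=\frac1{n-1}\sum_{j=1}^{n-1}\int_I\hat f_j\,dX_{j+1},\qquad\hat f_j(z)=\frac1j\sum_{k=1}^j\int_IK_k(z-u)\,X_k(du).$$
Put $\sigma_n^2=n^{-3}\sum_{k\le n}b_k^{-p}$.

THEOREM 2.1. *Let $K\in L_2$ and fix any $f\in L_2(I)$. Then $E\delta_n\to\int_If^2$. Moreover, $\delta_n\to\int_If^2$ almost surely if and only if*
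$$\sum_{m=1}^\infty\exp(-\varepsilon/\sigma_{2^m}^2)<\infty\quad\text{for every }\varepsilon>0.\tag{19}$$

Proof. Write $\|\cdot\|$ for the norm of $L_2(I)$. Let $T_k$ be the integral operator on $L_2(I)$ with kernel $K_k(z-u)$. Its operator norm is at most one, and $T_kf\to f$ in $L_2(I)$. Its squared Hilbert–Schmidt norm is
$$b_k^{-p}\int K^2(v)\prod_{i=1}^p(1-b_k|v_i|)_+\,dv\sim b_k^{-p}\int K^2.$$
Thus $g_j=\hat f_j-E\hat f_j$ is a centred Gaussian element of $L_2(I)$. Its covariance operator $C_j=j^{-2}\sum_{k\le j}T_kT_k^*$ has norm at most $1/j$ and trace
$$s_j^2\sim j\sigma_j^2\int K^2.$$
We have $\operatorname{Var}\|g_j\|^2=2\operatorname{tr}C_j^2\le2s_j^2/j$, so $E(\|g_j\|-s_j)^2\le2/j$. Since $\|E\hat f_j\|\le\|f\|$, it follows that
$$\sup_jE(\|\hat f_j\|-s_j)^2<\infty.\tag{20}$$

Let $\zeta_j=\int(\hat f_j/\|\hat f_j\|)\,dW_{j+1}$, with the integrand replaced by $1$ if $\hat f_j=0$. Given $X_1,\ldots,X_j$, this variable is standard normal. Hence the $\zeta_j$ are independent standard normal variables, and
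$$\delta_{n+1}=\frac1n\sum_{j\le n}\langle\hat f_j,f\rangle+\frac1n\sum_{j\le n}(\|\hat f_j\|-s_j)\zeta_j+\frac1n\sum_{j\le n}s_j\zeta_j.\tag{21}$$

The variable $\langle\hat f_j,f\rangle$ is the average of the first $j$ terms of an independent sequence with means $\langle T_kf,f\rangle\to\|f\|^2$ and variances at most $\|f\|^2$. So the first term in (21) tends to $\|f\|^2$ almost surely, and so does its mean. The other two terms are centred, which proves asymptotic unbiasedness.

By (20), the martingale $\sum_{j\le n}(\|\hat f_j\|-s_j)\zeta_j/j$ is bounded in $L_2$. Kronecker's lemma shows that the second term in (21) tends to zero almost surely.

For the third term we use the classical dyadic block argument. The variables $2^{-m}\sum_{2^m\le j<2^{m+1}}s_j\zeta_j$ are independent and normal, with variances
$$v_m=4^{-m}\sum_{2^m\le j<2^{m+1}}s_j^2.$$
By the two Borel–Cantelli lemmas and Lévy's maximal inequality, the third term tends to zero almost surely if and only if $\sum_mP(\sqrt{v_m}\,|\zeta_1|>\varepsilon)<\infty$ for all $\varepsilon>0$. By the normal tail bounds, this is equivalent to $\sum_m\exp(-\varepsilon/v_m)<\infty$ for all $\varepsilon>0$.

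Finally, $n^3\sigma_n^2$ is increasing. Hence $c\sigma_{2^m}^2\le v_m\le C\sigma_{2^{m+1}}^2$ for large $m$, with positive constants $c$ and $C$. The last condition is therefore equivalent to (19). ∎

Remark 2.1. For regular bandwidths $\sigma_n^2\asymp1/a_n$, so (19) is equivalent to (16) for every $K\in L_2$. The two models thus have different criteria. Take regular bandwidths with $b_n^p\asymp n^{-2}(\log n)^{1/2}$ and a kernel in $L_2\setminus L_3$. In white noise the estimator is strongly consistent for every $f\in L_2(I)$. In the Poisson model (A) holds, but (B) fails by Corollary 1.1(c). So for every intensity with $\theta>0$ the estimator almost surely has no finite limit.
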